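# What All Pairwise CoSimRanks Reveal About Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph with $n$ nodes, an all pairwise CoSimRank query publishes $n^2$ similarity values, each up to an absolute error $\epsilon$. Previous work studies how fast the answer can be computed. We ask what it discloses about the edges. Let $c$ be the damping factor and $L=1/(1-c)$. We present PrivCS, a noisy version of the random projection algorithm of Yang and Xiao in which every node keeps its adjacency list to itself. On any graph, PrivCS gives $\rho$-zero-concentrated differential privacy to the edges of all nodes of out-degree at least $D$, with error $O(L^2\sqrt{\ln n/\rho}/D)$. This is optimal in all four parameters, even with a trusted curator. If all out-degrees are at least $D$ and $c$ is fixed, the error drops to $O(\sqrt{\ln n/\rho}/D^{3/2})$, which is optimal among local protocols. Much more accurate answers disclose everything: almost every undirected graph can be rebuilt in polynomial time once $\epsilon$ is below the sharp threshold $2c/n^2$.

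**Keywords:** CoSimRank, random projection, differential privacy, graph reconstruction.

## 1 Introduction

Node similarity scores are often shared by parties who would not share the underlying graph. CoSimRank [1] is one such score. It counts, with a discount, the meetings of two independent random walks, and it is applied to lexicons, knowledge graphs and social networks.

Existing algorithms for all pairwise CoSimRanks [1–3] trade the error $\epsilon$ against running time. In particular, RPCS, due to Yang and Xiao [3], assigns a short Gaussian vector to each node, repeatedly averages these vectors over out-neighbors, and sums the resulting Gram matrices. But $\epsilon$ also governs how much of the graph is given away. This raises a question that, to our knowledge, has not been studied:

*How accurate can all pairwise CoSimRanks be before they reveal individual edges, and when do they reveal the whole graph?*

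Privacy looks expensive here. Replacing one edge at a node of out-degree $D$ can move $\Theta(n^2)$ values by $\Theta(1/D)$ each. Gaussian noise calibrated to this change has size $n/D$, which swamps the values.

We show that RPCS can nevertheless be made private at almost no cost in accuracy. If all nodes add noise of the same variance after each averaging step, the noise is spread by the same walks that define CoSimRank. Its total contribution is then a known multiple of the CoSimRank matrix, and one division removes it.

Our results are as follows, where $\delta$ is a lower bound on the out-degrees.

1. PrivCS protects the edges of all nodes of out-degree at least $D$ with error
$$O\left(\min\left\{\frac L\delta,\ \frac{L(\delta+L)}{D\,\delta^{3/2}}\sqrt{\frac{\ln n}{\rho}}\right\}\right).\tag{1}$$
2. For $c\ge1/2$, $\rho\le1$ and $D\le n^{0.99}$, this is optimal up to an absolute constant among local protocols whenever $\delta\le L$. For unrestricted graphs ($\delta=1$), it is optimal among all mechanisms. It is also optimal among local protocols when $\delta=D\ge64\ln n$, $c$ is fixed and $\rho$ is below an absolute constant.
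3. Almost every undirected graph is efficiently recoverable from any answer with error at most $(2-\gamma)c/n^2$, for fixed $\gamma>0$. The constant 2 is best possible. For generic weighted digraphs, exact answers for two damping factors determine the transition matrix, and one does not.

Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 presents PrivCS. Sections 5 and 6 contain the lower bounds and the reconstruction results. Section 7 concludes.

## 2 Preliminary

### 2.1 Notations and Terminology

Let $G=(V,E)$ be an unweighted directed graph with $n\ge2$ nodes. Self-loops are allowed. Node $u$ has out-neighbor list $N(u)$ and out-degree $d(u)\ge1$. We write $\mathbf A$ for the adjacency matrix and $\mathbf P[u,v]=\mathbf A[u,v]/d(u)$ for the transition matrix. The $u$-th row of a matrix $\mathbf M$ is $\mathbf M[u]$, and $\|\mathbf M\|_{\max}$ is its largest absolute entry. Other norms are Euclidean or spectral.

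**Table 1. Main notation.**

| Notation | Description |
|---|---|
| $c$, $L$ | Damping factor in $(0,1)$, and $1/(1-c)$ |
| $\delta$ | Known lower bound on all out-degrees |
| $D$ | Out-degree from which edges are protected |
| $\rho$ | Privacy parameter |
| $\mathbf K_\ell$ | $\mathbf P^\ell(\mathbf P^\ell)^\top$ |

**Lemma 1.** If all out-degrees are at least $\delta$, then $0\le\mathbf K_\ell[u,v]\le1/\delta$ for all $\ell\ge1$.

*Proof.* The entries of $\mathbf P$ are at most $1/\delta$. Entries of $\mathbf P^\ell$ are averages of entries of $\mathbf P$, and entries of $\mathbf K_\ell$ are averages of entries of $\mathbf P^\ell$. ∎

### 2.2 Problem Definition

**Definition 1 (CoSimRank [1]).** The CoSimRank matrix is $\mathbf S=\sum_{\ell\ge0}c^\ell\mathbf K_\ell$, the unique solution of $\mathbf S=\mathbf I+c\mathbf P\mathbf S\mathbf P^\top$. An *$\epsilon$-approximate answer* is a matrix $\widehat{\mathbf S}$ with $\|\widehat{\mathbf S}-\mathbf S\|_{\max}\le\epsilon$.

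A randomized mechanism *has error $\epsilon$* on a class of graphs if, on each of them, it returns such an answer with probability at least $2/3$.

**Definition 2 (Edge privacy).** Two graphs are *$D$-neighbors* if they differ by inserting, deleting or replacing one out-neighbor of one node, and that node has out-degree at least $D$ in both. A mechanism is *$(\rho,D)$-private* if, for all $D$-neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between its two output distributions is at most $\rho\alpha$.

This is zero-concentrated differential privacy (zCDP) [4]. Some degree threshold is unavoidable, since the only edge of a node of out-degree one can change a CoSimRank value by $cL$.

In a *local protocol*, the nodes broadcast messages for finitely many rounds. Each message depends only on the sender's list, its private coins, public coins and earlier messages. The answer is computed from the transcript, and the whole transcript must be private.

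We use the following facts from [4].

- Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a vector that changes by at most $\Delta$ between neighbors has privacy parameter $\Delta^2/(2\sigma^2)$.
- Parameters add under adaptive composition.
- Inputs that are $s$ neighbor steps apart give output distributions with Kullback–Leibler (KL) divergence at most $\rho s^2$.

## 3 Related Work

**CoSimRank computation.** The power method [1] and Co-Simmate [2] evaluate the series of Definition 1 by matrix products. RPCS [3] takes $O(n^2\epsilon^{-2}\ln n\ln(1/\epsilon))$ time for fixed $c$. Its analysis contains a factor $1/\sqrt{d(u)d(v)}$, which is then bounded by 1. Keeping this factor is what lets us benefit from $\delta>1$. None of these algorithms is private.

**Private projections.** Blocki et al. [5] show that a secret Johnson–Lindenstrauss transform can itself provide privacy. Kenthapadi et al. [6] add Gaussian noise to a public projection of each user's vector. The first round of PrivCS is essentially their mechanism, and it estimates only the one-step term $\mathbf K_1$. He et al. [7] estimate common neighbor counts under local edge privacy.

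**Private propagation.** Adding noise after every step of an iteration is an established technique [8,9]. For personalized PageRank, Epasto et al. [10] and Wei et al. [11] protect the vector of one seed, using degree-based clipping. Composing their guarantees over all seeds costs a polynomial factor in $n$. PrivCS serves all pairs with one transcript and pays $\sqrt{\ln n}$.

**Lower bounds.** We use the packing method [4], the reconstruction attacks of Dinur and Nissim [12] and Dwork and Yekhanin [13], and an inequality of Hadar et al. [14]. The $\tilde\Omega(\sqrt D)$ error bound for two-party private inner products is due to McGregor et al. [15].

**Reconstruction.** Hoskins et al. [16] recover graphs from effective resistances and related scores. Recovery from the common neighbor matrix $\mathbf A^2$ has been approached by spectral heuristics [17,18]. We use the known fact that a nonsingular walk matrix determines the graph [19], together with a theorem of O'Rourke and Touri [20].

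**Table 2. Error of $(\rho,D)$-private answers for $c\ge1/2$, omitting the trivial cap $L/\delta$.** Theorems 2 and 3 give the parameter ranges.

| Graphs | PrivCS | Lower bound | Holds for |
|---|---|---|---|
| All | $O(L^2D^{-1}\sqrt{\ln n/\rho})$ | Matching | All mechanisms |
| $\delta\le L$ | $O(L^2D^{-1}\delta^{-3/2}\sqrt{\ln n/\rho})$ | Matching | Local protocols |
| $\delta=D$, fixed $c$ | $O(D^{-3/2}\sqrt{\ln n/\rho})$ | Matching | Local protocols |
| Any $\delta$, fixed $c,\rho$ | $O(D^{-1}\delta^{-1/2}\sqrt{\ln n})$ | $\Omega(D^{-1}\delta^{-1/2})$ | All mechanisms |

## 4 The PrivCS Algorithm

PrivCS changes RPCS in three ways. Vectors are clipped, which limits the influence of one edge. Every node adds noise of variance $1/\delta$, whatever its degree. Finally, the dimension shrinks geometrically, so later rounds use less of the privacy budget.

### 4.1 Main Algorithm

Algorithm 1 takes a real dimension parameter $k>0$ and uses
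$$\lambda=\ln(12Ln^4),\qquad \tau=1+\frac{cL}{\delta},\qquad k_\ell=\lfloor kc^{\ell-1}\rfloor,$$
$$\nu_0=1,\qquad \nu_\ell=\frac1\delta\Big(2+\frac{\ell-1}{\delta}\Big)\quad(\ell\ge1).$$

**Algorithm 1: PrivCS**

*Input:* $G,c,\delta,k$. *Output:* $\widehat{\mathbf S}$.

1. Let $t$ be the number of indices $\ell\ge1$ with $k_\ell\ge9\lambda$.
2. Draw a public $n\times k_1$ matrix $\mathbf H^{(0)}$ with independent $\mathcal N(0,1)$ entries.
3. For $\ell=1,\dots,t$:
   - Let $\mathbf Y$ be the first $k_\ell$ columns of $\mathbf H^{(\ell-1)}$. Scale each row that is longer than $R_\ell=\sqrt{2k_\ell\nu_{\ell-1}}$ down to that length.
   - Each node $u$ broadcasts $\mathbf H^{(\ell)}[u]=\frac1{d(u)}\sum_{v\in N(u)}\mathbf Y[v]+\mathcal N(0,\mathbf I/\delta)$, using fresh private noise.
4. Return $\widehat{\mathbf S}=\frac1\tau\Big(\mathbf I+\sum_{\ell=1}^t\frac{c^\ell}{k_\ell}\mathbf H^{(\ell)}\mathbf H^{(\ell)\top}\Big)$.

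### 4.2 Analysis

The first lemma explains the division by $\tau$.

**Lemma 2.** Suppose that all out-degrees are at least $\delta$ and that clipping is omitted. Then the columns of $\mathbf H^{(\ell)}$ are independent centered Gaussian vectors with covariance
$$\mathbf C_\ell=\mathbf K_\ell+\frac1\delta\sum_{j=0}^{\ell-1}\mathbf K_j.$$
Moreover, $\|\mathbf C_\ell\|_{\max}\le\nu_\ell$ and $\mathbf I+\sum_{\ell\ge1}c^\ell\mathbf C_\ell=\tau\mathbf S$.

*Proof.* The columns evolve independently, with $\mathbf C_0=\mathbf I$ and $\mathbf C_\ell=\mathbf P\mathbf C_{\ell-1}\mathbf P^\top+\mathbf I/\delta$. This gives the formula, and Lemma 1 gives the bound. Since $\sum_{\ell>j}c^\ell=cL\cdot c^j$,
$$\mathbf I+\sum_{\ell\ge1}c^\ell\mathbf C_\ell=\mathbf S+\frac{cL}{\delta}\sum_{j\ge0}c^j\mathbf K_j=\tau\mathbf S.\qquad∎$$

**Theorem 1.** Let $0<k\le n^2$. Algorithm 1 is a local protocol with total running time $O(n^2(1+kL))$, and it has the following properties.

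(a) For every $D\ge1$, it is $(4k\delta\tau^2/D^2,\,D)$-private. This holds on all graphs.

(b) If all out-degrees are at least $\delta$, then with probability at least $1-1/n$,
$$\|\widehat{\mathbf S}-\mathbf S\|_{\max}\le\frac{20L}{\delta}\sqrt{\frac\lambda k}.$$

*Proof.* Round $\ell$ and its Gram matrix cost $O(n^2k_\ell)$, and $\sum_\ell k_\ell\le kL$.

(a) Fix the transcript before round $\ell$, which fixes $\mathbf Y$. For two $D$-neighbors, only one node's average differs. It is an average of at least $D$ vectors of length at most $R_\ell$, so it moves by at most $2R_\ell/D$. Round $\ell$ therefore has parameter $4\delta k_\ell\nu_{\ell-1}/D^2$. The sum over all rounds is at most
$$\frac{4k}{D^2}\Big(\delta+\sum_{j\ge1}c^j\Big(2+\frac{j-1}{\delta}\Big)\Big)=\frac{4k}{D^2}\Big(\delta+2cL+\frac{c^2L^2}{\delta}\Big)=\frac{4k\delta\tau^2}{D^2}.$$

(b) Consider the run that uses the same Gaussians but does not clip. For $q\ge9\lambda$, the chi-square tail bound [21] gives
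$$\Pr\Big[\,|\chi^2_q/q-1|>3\sqrt{\lambda/q}\,\Big]\le2e^{-\lambda}.$$
For every $\ell\le t$, apply it with $q=k_\ell$ to the squared norms of

- the first $k_\ell$ coordinates of each row of $\mathbf H^{(\ell-1)}$, and
- all vectors $\mathbf H^{(\ell)}[u]\pm\mathbf H^{(\ell)}[v]$.

As $t\le1+2L\ln n\le2Ln$, the total failure probability is at most $6n^2te^{-\lambda}\le1/n$. Assume that no failure occurs.

Since $3\sqrt{\lambda/k_\ell}\le1$, the first group of bounds shows that no row exceeds $R_\ell$. By induction, the clipped and unclipped runs coincide.

The second group and the identity $4xy=(x+y)^2-(x-y)^2$ give, for $\ell\le t$,
$$\Big\|\frac1{k_\ell}\mathbf H^{(\ell)}\mathbf H^{(\ell)\top}-\mathbf C_\ell\Big\|_{\max}\le3\nu_\ell\sqrt{\frac{\lambda}{k_\ell}}\le5\nu_\ell\sqrt{\frac{\lambda}{kc^{\ell-1}}}.$$
For $\ell>t$ we have $kc^{\ell-1}\le10\lambda$, so the last expression also bounds the omitted term $\|\mathbf C_\ell\|_{\max}$. Lemma 2 and $1/(1-\sqrt c)\le2L$ now yield
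$$\|\widehat{\mathbf S}-\mathbf S\|_{\max}\le\frac5\tau\sqrt{\frac\lambda k}\sum_{\ell\ge1}c^{(\ell+1)/2}\nu_\ell\le\frac5\tau\sqrt{\frac\lambda k}\cdot\frac1\delta\Big(4L+\frac{4cL^2}{\delta}\Big)=\frac{20L}{\delta}\sqrt{\frac\lambda k}.\qquad∎$$

**Remark.** The factor $\tau$ cancels in the last line, so the division removes the growth in variance as well as the bias. For $c\ge1/2$ and $L\le n^{O(1)}$, bound (b) has the same order as the one that the analysis in [3] gives for noiseless RPCS in dimension $k$, with its degree factor kept.

### 4.3 Choosing $k$

**Corollary 1.** For $\rho\le1$ and $\delta\le D\le n$, there is a $(\rho,D)$-private local protocol with error (1) on graphs of minimum out-degree at least $\delta$.

*Proof.* Returning $\mathbf I$ has error at most $L/\delta$, by Lemma 1. This settles the case in which the first term of (1) is the smaller one, and that case includes $L>n^2$. Otherwise $\lambda=O(\ln n)$. Run Algorithm 1 with $k=\rho D^2/(4\delta\tau^2)$. By Theorem 1 it is $(\rho,D)$-private, with error at most
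$$\frac{40L\tau}{D\sqrt\delta}\sqrt{\frac\lambda\rho}.\qquad∎$$

By Theorem 1(a), the same run is $(\rho D^2/d^2,\,d)$-private for every $d$. Protection thus weakens gradually below the threshold and strengthens above it.

## 5 Lower Bounds

We use the following form of Fano's inequality.

**Lemma 3.** Let $M>16$, and let $p_0,\dots,p_M$ be distributions with $\mathrm{KL}(p_j\|p_0)\le\frac14\ln M$ for all $j$. If $J$ is uniform on $\{1,\dots,M\}$, no rule identifies $J$ from a sample of $p_J$ with probability at least $1/2$.

*Proof.* The mutual information is at most $\frac14\ln M$, so the success probability is at most $\frac14+\frac{\ln2}{\ln M}<\frac12$. ∎

### 5.1 Long Walks

The factor $L^2$ has two sources. A walk can be offered the same edge about $L$ times, and taking it can alter the next $L$ steps.

**Theorem 2.** Let $c\ge1/2$, $\rho\le1$ and $\delta\le D$, and let $n/D$ exceed a sufficiently large absolute constant. On graphs of minimum out-degree at least $\delta$, every $(\rho,D)$-private local protocol has error
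$$\Omega\left(\min\left\{\frac L\delta,\ \frac{L^2}{D\,\delta^{3/2}}\sqrt{\frac{\ln(n/D)}{\rho}}\right\}\right).$$
For $\delta=1$, this holds for every $(\rho,D)$-private mechanism.

*Proof.* Let $M=\lfloor n/(2D)\rfloor-1$. The graph $G_0$ contains $M$ disjoint gadgets, each with $\delta$ hubs and $D$ leaves. Within a gadget, every hub points to all leaves and every leaf points to all hubs. There are also $D$ exit nodes and a set $Z$ of $\delta$ nodes. Every node outside the gadgets has list $Z$. Fix $z\in Z$ and a leaf $w_j$ of each gadget $j$.

*The signal.* Suppose that a fraction $q$ of the edges leaving the hubs of gadget $j$ is redirected to exit nodes. The walk from $w_j$ then enters $Z$ at time $2i+1$ with probability $q(1-q)^{i-1}$, for $i\ge1$. Hence
$$\mathbf S[w_j,z]=\frac L\delta\cdot\frac{qc^3}{1-(1-q)c^2}\ge\frac{L}{24\delta}\min\{Lq,1\},\tag{2}$$
where we used $1-(1-q)c^2\le2/L+q$. For every other gadget $i$, $\mathbf S[w_i,z]=0$.

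Put $s=\min\{D,\sqrt{\ln M/(28\rho\delta)}\}$, and obtain $G_j$ from $G_0$ as follows.

- If $s\ge1$, each hub of gadget $j$ redirects $\lfloor s\rfloor$ edges.
- If $s<1$, each hub of gadget $j$ independently redirects one edge with probability $s$.

In the first case $q\ge s/(2D)$. In the second, $\delta s\ge\delta s^2\ge(\ln M)/28$ is large, so Chebyshev's inequality gives $q\ge s/(2D)$ with probability at least $5/6$.

*The information.* Let $p_j$ be the law of the transcript on $G_j$. For a hub $u$ of gadget $j$, let $p_j^u$ be the law when the list of $u$ is reset to its list in $G_0$. The lists are independent. Hence the law of a message given the earlier messages depends only on the distribution of its sender's list. Applying the chain rule and grouping the terms by sender gives
$$\mathrm{KL}(p_j\|p_0)=\sum_u\mathrm{KL}(p_j\|p_j^u).\tag{3}$$

If $s\ge1$, each term is at most $\rho s^2$. If $s<1$, condition on the other hubs. By convexity, each term is at most the largest value of $\mathrm{KL}((1-s)p+sp'\|p)$, where $p,p'$ are transcript laws on $D$-neighbors. Using the Rényi divergence of order 2,
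$$\mathrm{KL}((1-s)p+sp'\|p)\le s^2\chi^2(p'\|p)\le s^2(e^{2\rho}-1)\le7\rho s^2.$$
In both cases, $\mathrm{KL}(p_j\|p_0)\le7\rho\delta s^2\le\frac14\ln M$.

*Conclusion.* Suppose that the error is below $\frac L{48\delta}\min\{Ls/(2D),1\}$. By (2), the index maximizing $\widehat{\mathbf S}[w_i,z]$ equals $j$ with probability at least $2/3-1/6=1/2$. This contradicts Lemma 3, and the bound follows.

Locality was used only in (3). When $\delta=1$ there is a single hub and $p_j^u=p_0$, so (3) holds for any mechanism. ∎

### 5.2 Large Minimum Degree

For fixed $c$ and large $\delta$, the obstacle is already present in the first step of the walks. We need the following result.

**Lemma 4 ([14], inequality (10)).** Let two parties hold $x,y\in\{\pm1\}^D$, where the pairs $(x_i,y_i)$ are independent, with uniform marginals and correlation $r$. Let $\Pi$ be the transcript of any randomized interactive protocol, and let $p^r$ be its law. Then $\mathrm{KL}(p^r\|p^0)\le r^2I(\Pi;x,y)$.

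**Theorem 3.** Let $\delta\le D\le n/5$, with $n$ sufficiently large.

(a) If $D\ge64\ln n$ and $\rho\le2^{-10}$, every $(\rho,D)$-private local protocol has error $\Omega\big(c\min\{D^{-1},\,D^{-3/2}\sqrt{\ln n/\rho}\}\big)$ on graphs whose out-degrees all equal $D$.

(b) If $\rho\le1/8$, every $(\rho,D)$-private mechanism has error at least $c/(14D\sqrt\delta)$ on graphs of minimum out-degree at least $\delta$.

*Proof.* Take a set $Z$ of $D$ nodes and $2D$ further nodes $(i,\pm1)$, for $1\le i\le D$. A node *encodes* $x\in\{\pm1\}^D$ if its list is $\{(i,x_i):i\le D\}$. Every node whose list is not specified below has list $Z$.

(a) Let $M=\lfloor(n-3D)/2\rfloor$. For $j\le M$, let nodes $u_j$ and $v_j$ encode $x^j$ and $y^j$. Writing $r_j=\langle x^j,y^j\rangle/D$, we have
$$\mathbf S[u_j,v_j]=\frac{c(1+r_j)}{2D}+\frac{c^2L}{D}.$$
Let $p_0$ be the law of the transcript when all strings are independent and uniform. Let $p_j$ be its law when, instead, $x^j$ and $y^j$ have coordinatewise correlation
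$$r=\min\Big\{1,\sqrt{\ln M/(16\rho D)}\Big\}.$$

View $v_j$ as one party and all other nodes as a second party, which draws the remaining strings with its private coins. Put $\xi_i=(x^j_i,y^j_i)$. These variables are independent, and changing one of them replaces at most two edges. Therefore
$$I(\Pi;\xi)\le\sum_iI(\Pi;\xi_i\mid\xi_{-i})\le4\rho D.$$
Lemma 4 gives $\mathrm{KL}(p_j\|p_0)\le\frac14\ln M$.

Our assumptions imply $Dr^2\ge64\ln M$. By Hoeffding's inequality, all $r_i$ are within $r/4$ of their means with probability at least $1-2/M$. An answer with error below $cr/(8D)$ determines every $r_i$ to within less than $r/4$, and so identifies $j$. This contradicts Lemma 3.

(b) Let $b>\delta/2$ be the largest power of two not exceeding $\delta$. Let $u$ encode a uniform string $x\in\{\pm1\}^b$ padded with ones. For each row $h$ of a $b\times b$ Hadamard matrix, let a node $w_h$ point to $(i,h_i)$ for $i\le b$ and to $(i,1)$ for $b<i\le\delta$. Then $\mathbf S[u,w_h]$ equals $c\langle x,h\rangle/(2D\delta)$ plus a known constant.

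An $\epsilon$-approximate answer gives every $\langle x,h\rangle$ to within $a=2D\delta\epsilon/c$. Inverting the Hadamard matrix gives a vector within distance $a$ of $x$, so at most $a^2$ of its signs are wrong. The expected fraction of wrong signs is thus at most $a^2/b+1/3$.

By Pinsker's inequality, each sign is wrong with probability at least $(1-\sqrt{\rho/2})/2\ge3/8$. Hence $a^2\ge b/24\ge\delta/48$, which is the claim. ∎

## 6 Reconstruction

The attacker of Section 5 knows the layout of the graph in advance. We now show what can be learned from the answer alone.

### 6.1 Undirected Graphs

Fix $c$, and let $G$ be a uniformly random simple undirected graph on $n$ labeled nodes. The next lemma shows that walks of two or more steps contribute a known amount, to a precision finer than one common neighbor.

**Lemma 5.** With probability $1-o(1)$, all degrees are $(1+o(1))n/2$, all off-diagonal entries of $\mathbf A^2$ are $(1+o(1))n/4$, and for all $u,v$,
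$$\mathbf S[u,v]=\frac{c\,\mathbf A^2[u,v]}{d(u)d(v)}+\Big(1+\frac{2c^2}{n^2}\Big)\mathbf I[u,v]+c^2L\Big(\frac1n+\frac1{n^2}\Big)+O(n^{-2.4}).\tag{4}$$

*Proof.* Write $2\mathbf A=\mathbf 1\mathbf 1^\top-\mathbf I+\sqrt n\,\mathbf W$. The matrix $\mathbf W$ is symmetric, with zero diagonal and independent entries $\pm n^{-1/2}$ above the diagonal. Put $\mathbf e=\mathbf 1/\sqrt n$ and $\eta=n^{-0.4}$. Standard norm bounds [22] give $\mathbb E\|\mathbf W\|^8=O(1)$, and $\|\mathbf W\|\le3$ with probability $1-o(1)$.

*Step 1.* We claim that with probability $1-o(1)$, for all $u\ne v$ and $1\le j\le3$, the following quantities are at most $\eta$ in absolute value:
$$\mathbf e^\top\mathbf W\mathbf e,\quad\mathbf e^\top\mathbf W^2\mathbf e-1,\quad(\mathbf W^j\mathbf e)[u],\quad\mathbf W^2[u,v],\quad\mathbf W^4[u,v],\quad\mathbf W^4[u,u]-2.\tag{5}$$

The law of $\mathbf W$ is invariant under conjugation by signed permutation matrices. So, for $j\le4$, the entries of $\mathbf W^j$ above the diagonal are centered and uncorrelated, and each has second moment at most $\mathbb E\|\mathbf W\|^{2j}/(n-1)$. Together with $\operatorname{tr}\mathbf W=0$ and $\operatorname{tr}\mathbf W^2=n-1$, this shows that the first five quantities have second moment $O(1/n)$.

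The same holds for the last one. Indeed, $n^2\mathbf W^4[u,u]$ equals $(n-1)(2n-3)$ plus twice a sum of $O(n^3)$ orthonormal sign products, one for each 4-cycle through $u$.

Each quantity is a polynomial of degree at most 4 in independent signs. By hypercontractivity [23], its 30th moment is $O(n^{-15})$, so it exceeds $\eta$ in absolute value with probability $O(n^{-3})$. A union bound proves the claim.

*Step 2.* Assume (5) and $\|\mathbf W\|\le3$. For vectors and matrices, $O(\cdot)$ now refers to the norm. The degree vector is $\mathbf d=\frac{n-1}2\mathbf 1+\frac n2\mathbf W\mathbf e$, so $d(u)=\frac n2(1+O(\eta))$. Expanding $\mathbf A^2$ in the same way gives $\mathbf A^2[u,v]=\frac n4(1+O(\eta))$ for $u\ne v$.

Let $\mathbf Q=\mathbf I-\mathbf e\mathbf e^\top$ and $\boldsymbol\pi=\mathbf d/(\mathbf 1^\top\mathbf d)$. Then
$$\mathbf Q\boldsymbol\pi=\frac{\mathbf W\mathbf e+O(\eta)}n,\qquad\|\boldsymbol\pi\|^2=\frac1n+\|\mathbf Q\boldsymbol\pi\|^2=\frac1n+\frac{1+O(\eta)}{n^2}.$$

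Let $\mathbf X=\mathbf P-\mathbf 1\boldsymbol\pi^\top$. We have $\mathbf X\mathbf 1=0$ and $\mathbf P^\ell=\mathbf 1\boldsymbol\pi^\top+\mathbf X^\ell$ for $\ell\ge1$. The matrix $\mathbf A-\mathbf d\boldsymbol\pi^\top$ is symmetric and annihilates $\mathbf 1$, so
$$\mathbf A-\mathbf d\boldsymbol\pi^\top=\mathbf Q\mathbf A\mathbf Q-(\mathbf Q\mathbf d)(\mathbf Q\boldsymbol\pi)^\top=\frac{\sqrt n}2\mathbf Q\mathbf W\mathbf Q+O(1).$$
Dividing the rows by the degrees gives $\mathbf X=n^{-1/2}(\mathbf Q\mathbf W\mathbf Q+O(\eta))$.

In row $u$ of $\mathbf Q\mathbf W\mathbf Q\mathbf W\mathbf Q$, remove the factors $\mathbf Q$ from left to right. Each removal costs $O(\eta)$, because $\mathbf e[u]$, $(\mathbf W\mathbf e)[u]$ and $(\mathbf W^2\mathbf e)[u]$ are $O(\eta)$. Thus
$$\mathbf X^2[u]=\frac{\mathbf W^2[u]+O(\eta)}n.$$

*Step 3.* For $\ell\ge1$,
$$\mathbf K_\ell[u,v]-\|\boldsymbol\pi\|^2=(\mathbf X^\ell[u]+\mathbf X^\ell[v])\,\mathbf Q\boldsymbol\pi+\langle\mathbf X^\ell[u],\mathbf X^\ell[v]\rangle.$$
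For $\ell=2$, the right side equals
$$\frac{(\mathbf W^3\mathbf e)[u]+(\mathbf W^3\mathbf e)[v]+\mathbf W^4[u,v]+O(\eta)}{n^2}=\frac{2\,\mathbf I[u,v]+O(\eta)}{n^2}.$$
For $\ell\ge3$, it is $O(n^{-5/2})$ uniformly in $\ell$, since $\|\mathbf X^\ell\|=O(n^{-3/2})$. Finally, $\mathbf K_1[u,v]=\mathbf A^2[u,v]/(d(u)d(v))$. Summing with weights $c^\ell$ gives (4). ∎

**Lemma 6 ([20], Theorem 1.4).** With probability $1-o(1)$, the matrix with columns $\mathbf 1,\mathbf A\mathbf 1,\dots,\mathbf A^{n-1}\mathbf 1$ is invertible.

**Theorem 4.** Fix $c,\gamma\in(0,1)$.

(a) A deterministic polynomial-time algorithm has the following property for a $1-o(1)$ fraction of all undirected graphs $G$: given $c$ and any answer for $G$ with error at most $(2-\gamma)c/n^2$, it outputs $G$.

(b) With error $(2+\gamma)c/n^2$, no decoding rule has this property for more than a $1/2+o(1)$ fraction of all graphs.

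*Proof.* (a) Let $G$ satisfy Lemmas 5 and 6. Subtract the second and third terms of (4) from $\widehat{\mathbf S}$. The result is within $(2-\gamma+o(1))c/n^2$ of $c\mathbf A^2[u,v]/(d(u)d(v))$.

On the diagonal, this value is $c/d(u)$. Near $j=n/2$, consecutive numbers $c/j$ are $(4+o(1))c/n^2$ apart, so rounding recovers every degree. Off the diagonal, the value is an integer multiple of the now known number $c/(d(u)d(v))=(4+o(1))c/n^2$. Rounding therefore recovers $\mathbf A^2$.

Set $\mathbf w_0=\mathbf 1$, $\mathbf w_1=\mathbf d$ and $\mathbf w_{j+2}=\mathbf A^2\mathbf w_j$. Then $\mathbf w_j=\mathbf A^j\mathbf 1$, and Lemma 6 gives
$$\mathbf A=[\mathbf w_1,\dots,\mathbf w_n]\,[\mathbf w_0,\dots,\mathbf w_{n-1}]^{-1}.$$
The entries of the $\mathbf w_j$ are integers of $O(n\log n)$ bits, so this takes polynomial time.

(b) Pair each graph with the graph obtained by flipping the pair $\{1,2\}$. In all but an $o(1)$ fraction of the pairs, both graphs satisfy Lemma 5. For such a pair, the flip changes $\mathbf A^2[u,v]/(d(u)d(v))$ in absolute value by

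- $(4+o(1))/n^2$ if both $u$ and $v$ lie in $\{1,2\}$,
- $(2+o(1))/n^2$ if exactly one does, and
- zero otherwise.

By (4), the midpoint of the two CoSimRank matrices has error at most $(2+o(1))c/n^2$ for both graphs. On this input, any rule is wrong for one of them. ∎

### 6.2 Weighted Directed Graphs

Definition 1 applies to any row-stochastic matrix $\mathbf P$. Rounding is no longer available, but a second damping factor can replace it.

**Theorem 5.** Let $n\ge3$.

(a) If $\mathbf P$ is positive and invertible, then for each $c$, infinitely many transition matrices have the same CoSimRank matrix as $\mathbf P$.

(b) Fix $c_1\ne c_2$. Outside a set of measure zero, $\mathbf P$ can be computed from the corresponding exact matrices $\mathbf S_1,\mathbf S_2$ in $O(n^3)$ arithmetic operations.

*Proof.* (a) Let $\mathbf U$ be an orthogonal matrix close to $\mathbf I$ that fixes $\mathbf S^{-1/2}\mathbf 1$. Then $\mathbf P'=\mathbf P\mathbf S^{1/2}\mathbf U\mathbf S^{-1/2}$ is row-stochastic and $\mathbf P'\mathbf S\mathbf P'^\top=\mathbf P\mathbf S\mathbf P^\top$. So $\mathbf S$ solves the defining equation for $\mathbf P'$ as well. Distinct $\mathbf U$ give distinct $\mathbf P'$.

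(b) We may assume that $\mathbf P$ is invertible. The matrices $\mathbf T_i=(\mathbf S_i-\mathbf I)/c_i=\mathbf P\mathbf S_i\mathbf P^\top$ are known. With $\mathbf F=\mathbf S_1\mathbf S_2^{-1}$, we have $\mathbf T_1\mathbf T_2^{-1}=\mathbf P\mathbf F\mathbf P^{-1}$. Since $\mathbf P\mathbf 1=\mathbf 1$,
$$\mathbf P\,\mathbf F^j\mathbf 1=(\mathbf T_1\mathbf T_2^{-1})^j\mathbf 1\qquad(j\ge0).$$
This determines $\mathbf P$ whenever $\det[\mathbf 1,\mathbf F\mathbf 1,\dots,\mathbf F^{n-1}\mathbf 1]\ne0$. The determinant is a rational function on the affine space $\{\mathbf P:\mathbf P\mathbf 1=\mathbf 1\}$. It suffices to find one point of that space, nonnegative or not, where it does not vanish.

Choose a vector $\mathbf y$ with distinct entries summing to zero, and let
$$\mathbf R=\tfrac12\operatorname{diag}(\mathbf y)+\tfrac1{2n}(\mathbf 1\mathbf y^\top-\mathbf y\mathbf 1^\top).$$
Then $\mathbf R\mathbf 1=0$ and $\mathbf R+\mathbf R^\top=\operatorname{diag}(\mathbf y)$. For $\mathbf P=\mathbf I+\theta\mathbf R$ and $L_i=1/(1-c_i)$, the defining equation gives
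$$\mathbf S_i=L_i\big(\mathbf I+\theta(L_i-1)\operatorname{diag}(\mathbf y)+O(\theta^2)\big).$$
For small $\theta\ne0$, the matrix $\mathbf F$ is therefore a multiple of $\mathbf I$ plus a nonzero multiple of $\operatorname{diag}(\mathbf y)+O(\theta)$. The Vandermonde matrix of $\mathbf y$ is invertible, so the determinant is nonzero by continuity. ∎

## 7 Conclusion

Random projection gives optimally accurate private CoSimRanks, because uniform noise in its iterations only rescales the CoSimRank matrix. For $c\ge1/2$, $\rho\le1$ and $D\le n^{0.99}$, the best possible error on arbitrary graphs is $\Theta(\min\{L,\,L^2\sqrt{\ln n/\rho}/D\})$, with or without a trusted curator. At the other end, an error below $2c/n^2$ discloses almost every undirected graph completely.

Our study is theoretical, and the constants of PrivCS have not been tuned. When $\delta\gg L$, we have not determined the optimal dependence on $L$, nor how much a curator helps. It also remains open whether a single CoSimRank matrix determines almost every unweighted directed graph.
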